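# Margin Guarantees for Structured Prediction: Taggers, Trees, and Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear structured prediction when the training data are separated with a large margin. Collins's guarantee for an arbitrary large-margin predictor exceeds the perceptron's by the logarithm of the number of outputs, which for tagging is the sentence length $n$. He asked whether this factor is needed. For sequence models, Daniely and Shalev-Shwartz left a gap between $\log n$ and $n$. We determine the factor for pairwise Markov networks on every graph, with any fixed number of labels, up to a subpolynomial term. On a chain with two tags it is a constant. With three tags it is $n^{1-o(1)}$, even for hidden Markov features. For binary labels on a general graph it is $\beta^{1-o(1)}$, where $\beta$ is the largest number of leaves of a subtree. The upper bounds come from the hyperplanes that a single example induces in parameter space. The lower bounds embed the local decoder of a Reed–Muller code in the piecewise-linear margin function.

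## 1 Introduction

Taggers, parsers and image segmenters often predict by maximizing a linear score $\langle w,\Psi(x,y)\rangle$ over an exponentially large set $\mathcal Y$ of outputs. The features are typically too numerous for parameter counting to be informative, so generalization is usually explained through margins.

Suppose that feature vectors have norm at most 1, that $\|w\|^2\le R$, and that on each training example the correct output beats every other output by at least 1. The structured perceptron reaches error $\epsilon$ with about $R/\epsilon$ samples (Collins, 2002). For an *arbitrary* $w$ with this margin, Collins (2001) proved that about $R\log|\mathcal Y|/\epsilon$ samples suffice, and he asked whether the factor $\log|\mathcal Y|$ can be removed. When $n$ words are tagged, this factor is of order $n$.

Daniely and Shalev-Shwartz (2014) showed that the factor is needed for a specially built feature map, which is not required to decompose over the parts of the output. For their sequence-labeling classes they proved that a factor $\log n$ is needed, and they posed the gap between $\log n$ and $n$ as an open question. Thus Collins's problem remained open for structured models, which were its original subject:

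*If the score decomposes over the vertices and edges of a graph, how many samples ensure that every large-margin predictor has small error?*

Our starting point is an idea that Balcan, Sandholm, and Vitercik (2017) developed for mechanism design. They fix one sample, view performance as a piecewise-linear function of the parameters, and bound generalization through the hyperplanes that *delineate* this function. The margin on a fixed example is also piecewise linear in $w$. We show that the hyperplanes delineating its sign can be far simpler than the full set of competing outputs, and we identify when this happens.

### 1.1 Our contributions

**A dimension-free guarantee for delineable models.** We bound sample complexity by the Gaussian width of the delineating hyperplanes (Theorem 3.5). We then bound this width for every pairwise Markov network (Theorem 3.10). For chains with two tags the width is an absolute constant, so Collins's factor can be removed. The same viewpoint gives the dependence $\log n$ for both classes of Daniely and Shalev-Shwartz (Corollary 3.11).

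**Nearly matching lower bounds on every graph.** We prove that the bound for pairwise networks is tight up to a subpolynomial factor (Theorem 4.1). In particular, a hidden Markov tagger with three tags needs $n^{1-o(1)}R/\epsilon$ samples. Whenever the overfitting tagger in our construction errs, it gets *every* tag wrong, so the lower bound also applies to per-tag error.

| Model | Our result | Prior upper bound |
|---|---|---|
| Chain, 2 tags | $O(1)$ suffices | $n$ |
| Chain, 3 tags, hidden Markov features | $n^{1-o(1)}$ is necessary | $n$ |
| Any connected graph, $k\ge3$ labels | $n^{1-o(1)}$ is necessary | $n$ |
| Any graph, 2 labels, maximum leaf number $\beta$ | between $\beta^{1-o(1)}$ and $O(\beta)$ | $n$ |
| Margin class of Daniely and Shalev-Shwartz | $O(\log n)$ suffices | $n$ |

*Table 1: The factor multiplying $R/\epsilon$ for fixed $k$. Logarithms of $1/\epsilon$ and $1/\delta$ are suppressed, as are other logarithms in the prior bounds.*

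Our lower bounds assume $R\ge n^{2+o(1)}$. On a chain this is nearly the whole meaningful range, since margin 1 is unattainable when $R<n^2/16$ (Remark 4.3).

### 1.2 Related research

**Margin bounds.** Taskar et al. (2003), McAllester (2007), Cortes et al. (2016), and Mustafa et al. (2021) give bounds in terms of the size of the *local* features. We compare with these in Section 5. Bello et al. (2019) prove minimax lower bounds in terms of a combinatorial dimension rather than the margin. Theorem 3.5 follows the PAC-Bayes analysis of Langford and Shawe-Taylor (2002) and McAllester (2007), with an exponential moment as in Catoni (2007). What is new in our upper bounds is the restriction to delineating hyperplanes and the estimate of their width.

**Codes and uniform convergence.** Feldman (2016) used codes to show that uniform convergence fails for general convex losses. Briët, Dvir, and Gopi (2017) showed that locally decodable codes yield distributions over smooth polynomials whose empirical means converge slowly. We borrow their principle that each example acts as a decoder for one message bit. Their conversion loses a factor exponential in the number of queries, and their polynomials need not be convex. We need a convex function that a tagger can compute, with only a polynomial loss. The facts we use about Reed–Muller codes are classical (Yekhanin, 2012).

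**Graph structure.** Decomposing a change of labels into connected pieces is familiar from the study of the cut polytope (Barahona and Mahjoub, 1986). The structure of graphs with small maximum leaf number is also known (Kleitman and West, 1991; Estivill-Castro et al., 2005). We include a short proof of the version we use.

## 2 Preliminaries and notation

A *model* is a map $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^d$, where $\mathcal Y$ is finite and $\|\Psi(x,y)\|\le1$ for all $x,y$. For an example $z=(x,y)$, define
$$\Delta_z(y')=\Psi(x,y)-\Psi(x,y'),\qquad \operatorname{margin}_z(w)=\min_{y'\ne y}\langle w,\Delta_z(y')\rangle .$$
For a distribution $\mathcal D$ over examples, let $\operatorname{err}_{\mathcal D}(w)=\Pr_{z\sim\mathcal D}[\operatorname{margin}_z(w)\le0]$.

Let $G=(V,E)$ be a graph on $n$ vertices. A *pairwise model on $(G,k)$* has $\mathcal Y=\{0,\dots,k-1\}^V$ and
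$$\Psi(x,y)=\sum_{v\in V}\psi_v(x,y_v)+\sum_{uv\in E}\psi_{uv}(x,y_u,y_v).$$
It is a *chain* if $G$ is a path. The *hidden Markov model* is the chain whose inputs are sequences $x_1,\dots,x_n\in\mathbb R^p$ and whose features are
$$\Psi(x,y)=\Big(\sum_{i:y_i=0}x_i,\ \dots,\ \sum_{i:y_i=k-1}x_i,\ \frac{\operatorname{cnt}(y)}{2n}\Big).$$
Here $\operatorname{cnt}(y)$ is the $k\times k$ matrix of transition counts, and $\mathcal X$ consists of the inputs with $\|\Psi(x,y)\|\le1$ for all $y$.

The *branching number* $\beta=\beta(G,k)$ is

- the largest number of **leaves** of a subtree of $G$, if $k=2$;
- the largest number of **vertices** of a subtree of $G$, if $k\ge3$.

Subtrees need not be induced, and a single vertex counts as one leaf. A path on $n\ge2$ vertices has $\beta=2$ when $k=2$ and $\beta=n$ when $k\ge3$.

Throughout, $\epsilon\in(0,1/4]$, $\delta\in(0,1/2)$, $\log=\log_2$, and $(a)_+=\max\{a,0\}$. The letter $C$ and the constants in $O(\cdot)$ are absolute.

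## 3 Generalization guarantees

We seek guarantees that hold however the large-margin predictor was found.

**Definition 3.1.** The *sample complexity* $N_\Psi(R,\epsilon,\delta)$ is the least $N_0$ with the following property. For every $\mathcal D$ and every $N\ge N_0$, with probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^N$, every $w$ with $\|w\|^2\le R$ and margin at least 1 on all of $\mathcal S$ has $\operatorname{err}_{\mathcal D}(w)\le\epsilon$.

### 3.1 General structure for large-margin prediction

For a fixed $z$, the parameters that predict correctly form a polyhedral cone, with one constraint for each competitor $y'$. Many of these constraints may be redundant.

**Example 3.2.** If $G$ has no edges, every $\Delta_z(y')$ is a sum of vectors for single-vertex changes. Hence $n(k-1)$ hyperplanes determine the cone.

**Example 3.3.** On a chain with two tags, $y'$ differs from $y$ on some non-adjacent intervals, and $\Delta_z(y')$ is the sum of the vectors for flipping each interval alone. Hence $\binom{n+1}2$ hyperplanes determine the cone. With three tags, one interval can be relabeled in exponentially many ways.

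Balcan, Sandholm, and Vitercik measure such a description by the dimension and the number of hyperplanes. For a dimension-free bound we use the *Gaussian width* of a finite set $H\subset\mathbb R^d$:
$$W(H)=\mathbb E X_H,\qquad X_H=\max_{h\in H}|\langle g,h\rangle|,\qquad g\sim\mathcal N(0,I_d).$$

**Definition 3.4 ($\omega$-delineable).** A set $H_z\subseteq\{\Delta_z(y'):y'\neq y\}$ *delineates* $z$ if $\operatorname{margin}_z(w)>0$ whenever $\langle w,h\rangle>0$ for all $h\in H_z$. A model is *$\omega$-delineable* if every example is delineated by a set of width at most $\omega$.

### 3.2 Gaussian width

Width is subadditive under sums of sets. We also use the following standard facts about finite sets in the ball of radius $r$ (Boucheron et al., 2013, Chapters 2, 3, 5, and 13).

- **(G1)** $\Pr[X_H\ge W(H)+s]\le e^{-s^2/(2r^2)}$ for $s>0$, and $\operatorname{Var}(X_H)\le r^2$.
- **(G2)** $W(H_1\cup\dots\cup H_J)\le\max_jW(H_j)+r\sqrt{2\ln J}$. In particular, $W(H)\le r(1+\sqrt{2\ln|H|})$.
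- **(G3)** If $H$ is covered by $\mathcal C(\eta)$ balls of radius $\eta$ for each $\eta>0$, then $W(H)\le Cr+C\int_0^r\sqrt{\ln\mathcal C(\eta)}\,d\eta$.

### 3.3 General theorem for large-margin prediction

**Theorem 3.5.** *Let $\Psi$ be $\omega$-delineable, and let*
$$N\ge\frac8\epsilon\Big(4R\omega^2+32R\ln\frac8\epsilon+\ln\frac1\delta\Big).$$
*With probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^N$, every $w$ with $\|w\|^2\le R$ satisfies $\operatorname{err}_{\mathcal D}(w)\le4\hat e(w)+\epsilon$, where $\hat e(w)$ is the fraction of $\mathcal S$ on which $w$ has margin below 1.*

*Proof.* Let $\eta=\epsilon/8$, $s=\sqrt{8\ln(1/\eta)}$, $\sigma=1/(2(\omega+s))$, and $\gamma_w=\mathcal N(w,\sigma^2I)$. Define
$$L(v,z)=\mathbf 1\Big[\min_{h\in H_z}\langle v,h\rangle\le\tfrac12\Big],$$
and write $L_{\mathcal D}(v)$ and $L_{\mathcal S}(v)$ for its population and sample means.

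The set $H_z$ has radius at most 2, so (G1) gives $\sigma X_{H_z}<1/2$ with probability at least $1-\eta$. On that event, $\operatorname{margin}_z(w)\ge1$ implies $L(w+\sigma g,z)=0$. Also on that event, $\operatorname{margin}_z(w)\le0$ implies $L(w+\sigma g,z)=1$, because by delineation some $h\in H_z$ has $\langle w,h\rangle\le0$. Therefore
$$\mathbb E_{\gamma_w}L_{\mathcal S}\le\hat e(w)+\eta,\qquad \mathbb E_{\gamma_w}L_{\mathcal D}\ge\tfrac12\operatorname{err}_{\mathcal D}(w).\tag{1}$$

For each fixed $v$,
$$\mathbb E_{\mathcal S}\,e^{-NL_{\mathcal S}(v)}=\big(1-(1-e^{-1})L_{\mathcal D}(v)\big)^N\le e^{-NL_{\mathcal D}(v)/2}.$$
By Markov's inequality, $\mathbb E_{\gamma_0}\exp(N(L_{\mathcal D}/2-L_{\mathcal S}))\le1/\delta$ with probability at least $1-\delta$. On this event, the inequality $\mathbb E_{\gamma_w}f\le\mathrm{KL}(\gamma_w\|\gamma_0)+\ln\mathbb E_{\gamma_0}e^f$ gives, for all $w$,
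$$\mathbb E_{\gamma_w}\big[L_{\mathcal D}/2-L_{\mathcal S}\big]\le\frac{\|w\|^2/(2\sigma^2)+\ln(1/\delta)}N.$$
If $\|w\|^2\le R$, then $\|w\|^2/(2\sigma^2)\le4R\omega^2+32R\ln(8/\epsilon)$, so the right side is at most $\epsilon/8$. With (1), we get $\operatorname{err}_{\mathcal D}(w)/4\le\hat e(w)+\epsilon/4$. ∎

### 3.4 Delineable models

#### 3.4.1 Pairwise Markov networks

Counting the hyperplanes in Example 3.3 gives width $O(\sqrt{\log n})$. We can do better, because changes in separate parts of the graph add, and their sum must stay bounded.

**Lemma 3.6.** *If every subset sum of $v_1,\dots,v_L$ has norm at most $r$, then $\sum_l\|v_l\|^2\le4r^2$.*

*Proof.* A signed sum is a difference of two subset sums, so it has norm at most $2r$. Its squared norm, averaged over random signs, equals $\sum_l\|v_l\|^2$. ∎

The next lemma handles one path, and the one after it reduces a graph to few paths. Both are proved in Appendix A.

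**Lemma 3.7.** *For vectors $a_i,b_i$ and $S\subseteq[m]$, let $F(S)=\sum_{i\in S}a_i+\sum_{i:\,i,i+1\in S}b_i$. If $\|F(S)\|\le r$ for all $S$, then $W(\{F(I):I\text{ an interval}\})\le Cr$.*

**Lemma 3.8.** *Let $G$ be a connected graph whose subtrees have at most $\beta$ leaves. There is a set $B$ of at most $13\beta$ vertices, containing all vertices of degree at least 3, such that $G-B$ is a disjoint union of at most $27\beta$ paths.*

**Lemma 3.9.** *Every pairwise model on $(G,k)$ is $O(\sqrt{\beta\log k})$-delineable.*

*Proof.* Fix $z=(x,y)$ and let $U(y')=\{v:y'_v\ne y_v\}$. No vertex or edge term touches two components of the subgraph induced by $U(y')$. So $\Delta_z(y')$ is the sum of the vectors obtained by making the change on one component at a time. It follows that
$$H_z=\{\Delta_z(y'):U(y')\text{ is nonempty and connected}\}$$
delineates $z$.

For a component $c$ of $G$, let $H^c\subseteq H_z$ consist of the vectors arising from changes inside $c$. Let $r_c$ be the maximum of $\|\Delta_z(y')\|$ over all $y'$ with $U(y')\subseteq c$, connected or not. Choose one maximizer in each component. Every subset sum of these vectors is again of the form $\Delta_z(y')$, so Lemma 3.6 gives $\sum_cr_c^2\le16$. We claim that
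$$W(H^c)=O\big(r_c\sqrt{\beta\log k}\big).\tag{2}$$
The lemma follows from (2), since by (G1),
$$W(H_z)^2\le\sum_c\mathbb EX_{H^c}^2\le\sum_c\big(W(H^c)^2+r_c^2\big)=O(\beta\log k).$$

If $k\ge3$, then $|H^c|\le k^\beta$, and (2) follows from (G2).

Now let $k=2$, and write $\Delta(U)$ for the vector obtained by flipping the set $U\subseteq c$. Every function of two bits is multilinear, so there are vectors $a_v,b_{uv}$ with
$$\Delta(U)=\sum_{v\in U}a_v+\sum_{uv\in E:\ u,v\in U}b_{uv}.$$
Apply Lemma 3.8 to $c$ and fix $A\subseteq B$. For a path $P$ of $c-B$ and $S\subseteq P$, let $F_P(S)=\Delta(A\cup S)-\Delta(A)$ and $r_P=\max_S\|F_P(S)\|$. Each $F_P$ has the form in Lemma 3.7. No edge joins two different paths, so
$$\Delta(U)=\Delta(A)+\sum_PF_P(U\cap P)\qquad\text{whenever }U\cap B=A.\tag{3}$$
By (3), subset sums of the maximizers of the $F_P$ have norm at most $2r_c$. Lemma 3.6 gives $\sum_Pr_P^2\le16r_c^2$, and hence $\sum_Pr_P\le4r_c\sqrt{27\beta}$.

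Suppose that $U$ is connected. Interior vertices of $P$ have no neighbors outside $P$. So a maximal interval of $U\cap P$ either contains an endpoint of $P$ or equals $U$. Thus $U\cap P$ has at most two maximal intervals, and $F_P(U\cap P)$ is the sum of the values of $F_P$ on them. By (3) and Lemma 3.7, the vectors $\Delta(U)$ with $U$ connected and $U\cap B=A$ have width at most
$$r_c+2C\sum_Pr_P=O(r_c\sqrt\beta).$$
There are at most $2^{13\beta}$ choices of $A$, so (G2) gives (2). ∎

Theorem 3.5 and Lemma 3.9 give our main upper bound.

**Theorem 3.10.** *Every pairwise model on $(G,k)$ satisfies*
$$N_\Psi(R,\epsilon,\delta)=O\Big(\frac{R\beta\log k+R\log(1/\epsilon)+\log(1/\delta)}\epsilon\Big).$$
*For a chain with two tags, this is $O\big((R\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$.*

#### 3.4.2 The classes of Daniely and Shalev-Shwartz

Both classes label $x_1,\dots,x_n\in\mathbb R^p$ with $k$ letters.

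- In the *dimension-based class*, block $j$ of $\Psi(x,y)$ is $\sum_{i:y_i=j}x_i$, and there are no norm constraints.
- In the *margin class*, $\|x_i\|\le1$, and block $j$ is $1/k$ times the average of the $x_i$ with $y_i=j$. An empty average is zero.

The question they posed is whether the leading terms are $pk\log n$ or $pkn$, and $R\log n$ or $Rn$. As in Collins's bound, we require a margin only on the training examples and use the highest-scoring output at test time.

**Corollary 3.11.** *For the dimension-based class,*
$$O\Big(\frac{pk\log(nk)\log(1/\epsilon)+\log(1/\delta)}\epsilon\Big)$$
*samples ensure, with probability $1-\delta$, that every $w$ with no training errors has error at most $\epsilon$. For the margin class, $N_\Psi(R,\epsilon,\delta)=O\big((R\log(n/\epsilon)+\log(1/\delta))/\epsilon\big)$.*

The proof is in Appendix A. In both cases the dependence on $n$ matches their lower bound.

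## 4 Lower bounds

We now show that the branching number is the right parameter. For $b\ge3$, let $\lambda(b)=2^{C\sqrt{\log b\,\log\log b}}=b^{o(1)}$, where $C$ is sufficiently large.

**Theorem 4.1.** *Let $\beta=\beta(G,k)\ge3$ and $R\ge n^2\lambda(\beta)$. There is a pairwise model on $(G,k)$ such that, for all $\epsilon$ and $\delta$,*
$$N_\Psi(R,\epsilon,\delta)\ge\frac{R\beta}{\lambda(\beta)\,\epsilon}.$$
*The hard distribution is separated with margin 1 by a vector of squared norm at most $R$. If $G$ is a path and $k=3$, the model can be taken to be the hidden Markov model, and the bound also holds when error is the expected fraction of wrong tags.*

We will make the margin on an example equal to a constant minus a sum of $\beta$ terms $(\langle a_i,w\rangle)_+$. The next lemma shows that short vectors $w$ can control the values of nearly $\beta$ such sums independently. Below, $|a|$ is the entrywise absolute value of $a$.

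**Lemma 4.2.** *For every $b\ge3$, there are a number $\mu=2^{O(\sqrt{\log b\log\log b})}$, an integer $K\ge b/\mu$, a threshold $\theta\in[1,\mu-2]$, and functions*
$$f_u(w)=\sum_{i=1}^b(\langle a_{u,i},w\rangle)_+\quad(u\in[K]),\qquad\text{with }\Big\|\sum_i|a_{u,i}|\Big\|\le1,$$
*such that the following holds. For every $T\subseteq[K]$, some $w_T$ with $\|w_T\|\le\mu$ has $f_u(w_T)=\theta-1$ for $u\in T$ and $f_u(w_T)=\theta+1$ for $u\notin T$.*

The proof is in Appendix B. The vector $w_T$ stores a Reed–Muller encoding of $T$. Each bit of $T$ is the parity of each of many disjoint sets of code bits. Disjointness keeps the feature norm small, and a convex identity expresses each parity as a short sum of positive parts.

*Proof of Theorem 4.1.* Apply Lemma 4.2 with $b=\beta$. Choose the constant in $\lambda$ so that $\lambda(\beta)\ge512\mu^3$, which implies $R\ge40n^2\mu^2$.

**Step 1: many examples.** Take $J=\lfloor R/(8\mu^2)\rfloor\ge2$ copies of the construction on disjoint coordinates. This gives
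$$M=JK\ge\frac{R\beta}{16\mu^3}$$
functions $f_u$, each satisfying the same bound on its vectors $a_{u,i}$. For every $T\subseteq[M]$, concatenation gives a vector $w_T$ with the prescribed values and $\|w_T\|^2\le J\mu^2\le R/8$.

**Step 2: local rules.** Let $\Gamma$ be a subtree attaining $\beta$. We define *core* vertices, *free* vertices $v_1,\dots,v_\beta$, and $n-1$ rules, each concerning one vertex or one edge. Every vertex outside $\Gamma$ has the rule that its label is 0. The remaining rules are as follows.

- If $k\ge3$, every vertex of $\Gamma$ is both core and free. Each edge of $\Gamma$ requires that both or neither of its endpoints have label 0.
- If $k=2$, the internal vertices of $\Gamma$ are core and its leaves are free. An edge of $\Gamma$ between core vertices requires equal labels. An edge of $\Gamma$ at a leaf allows the leaf to have label 1 only if the other endpoint has label 1.

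In both cases the core is nonempty and connected. The labeling $\mathbf 0$ obeys all rules. Every other labeling that obeys all rules has no 0 in the core. Among those other labelings, the set $\{i:y_{v_i}=1\}$ takes every value in $2^{[\beta]}$.

**Step 3: the model.** Let $\phi(y)$ be the fraction of core vertices with label 0, and let $\operatorname{viol}(y)$ be the number of violated rules. For inputs $u\in[M]$, define
$$\Psi(u,y)=\Big(\frac12\sum_{i:y_{v_i}=1}a_{u,i},\ \ \frac{\phi(y)}2,\ \ -\frac{\operatorname{viol}(y)}{2n}\Big),\qquad \bar w_T=\big(2w_T,\ 2\theta,\ 2n(\theta+2)\big).$$
This model is pairwise, and $\|\Psi\|^2\le3/4$. The score of $y$ is
$$\sum_{i:y_{v_i}=1}\langle a_{u,i},w_T\rangle+\theta\phi(y)-(\theta+2)\operatorname{viol}(y).\tag{4}$$

When $G$ is a path and $k=3$, the hidden Markov model produces the same score. Represent input $u$ by $x_i=(a_{u,i}/2,\ 1/(2n))$. Then
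$$\|\Psi(x,y)\|^2\le\Big\|\sum_i|x_i|\Big\|^2+\frac14\le\frac34 .$$
Let $\bar w_T$ give tags $0,1,2$ the emission weights $(0,2\theta)$, $(2w_T,0)$, and $(0,0)$. Let it give weight $-2n(\theta+2)$ to the four transitions between 0 and another tag, and weight zero to the other transitions. The resulting score is (4).

In either model,
$$\|\bar w_T\|^2\le4\|w_T\|^2+4\mu^2+16n^2\mu^2\le R/2+20n^2\mu^2\le R.$$

**Step 4: the margins.** Let $z_u=(u,\mathbf 0)$. By (4), the correct labeling scores $\theta$. The best score among the other labelings that obey all rules is exactly $f_u(w_T)$. A labeling that violates a rule scores at most $f_u(w_T)-2$. Therefore
$$\operatorname{margin}_{z_u}(\bar w_T)=\theta-f_u(w_T)=\begin{cases}+1&\text{if }u\in T,\\-1&\text{if }u\notin T.\end{cases}$$
If $u\notin T$, every highest-scoring labeling has no 0 in the core. On a path with $k=3$, this means that every tag is wrong.

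**Step 5: the distribution.** Put mass $1-4\epsilon$ on $z_1$ and mass $4\epsilon/(M-1)$ on each other example. The vector $\bar w_{[M]}$ has margin 1 on all of them.

Suppose that $N\le(M-1)/(16\epsilon)$. The expected number of draws other than $z_1$ is at most $(M-1)/4$. By Markov's inequality, with probability at least $1/2$, more than half of $z_2,\dots,z_M$ are unseen. Let $T$ index the examples that were seen. Then $\bar w_T$ has margin 1 on the whole sample and error greater than $2\epsilon$. Hence
$$N_\Psi(R,\epsilon,\delta)\ge\frac{M-1}{16\epsilon}\ge\frac{R\beta}{512\mu^3\epsilon}.\qquad∎$$

**Remark 4.3.** Suppose that $w$ has margin 1 on some example of a chain. Change the tags at all odd positions. The resulting vector $\Delta_z(y')$ has norm at most 2 and is a sum of at least $n/2$ single-position vectors, each with inner product at least 1 with $w$. So $\|w\|^2\ge n^2/16$. In particular, $R$ itself grows with $n$ on a chain. Our theorems determine the *additional* factor relative to the perceptron.

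**Remark 4.4.** In parsing, a grammar restricts the candidate outputs, and much smaller $R$ is possible. Restrict the three-tag chain to the regular language $\{0^n\}\cup\{1,2\}^n$. No candidate violates a rule, so the last coordinate in Step 3 can be deleted. The same proof then gives $N_\Psi\ge Rn/(\lambda(n)\epsilon)$ for every $R\ge\lambda(n)$.

## 5 Comparison of our results to prior research

Collins (2001) gives the factor $n\log k$, up to logarithms, for every model considered here. Theorem 3.10 replaces it by $\beta\log k$, which saves a factor of order $n$ for chains with two tags. Theorem 4.1 and Remark 4.4 show that his dependence on length cannot be improved by any fixed power of $n$ for three-tag taggers or for grammars.

The lower bounds of Daniely and Shalev-Shwartz (2014) for sequences use emission features only and grow as $\log n$. Corollary 3.11 shows that this is the correct growth for their two classes. Theorem 4.1 shows that hidden Markov features make the gap between the perceptron and an arbitrary large-margin predictor nearly linear in $n$.

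On a chain with fixed $k$, the uniform bounds of Cortes et al. (2016) and Mustafa et al. (2021) have complexity term $nr\sqrt{R/N}$, up to logarithms, where $r$ is the largest norm of a local feature vector. They apply to general losses, and they have no polynomial factor in $n$ when $r=O(1/n)$. When different positions activate orthogonal features, however, $r$ can be of order $1/\sqrt n$. These bounds then require about $Rn$ samples, for two tags as well as for three. Our results separate the two cases.

Mustafa et al. also give stability bounds for regularized risk minimization and stochastic gradient descent. Like the perceptron bound, these concern particular algorithms, and our lower bound does not apply to them.

## 6 Conclusion

We determined, up to a subpolynomial factor, how the structure of a pairwise Markov network affects its uniform margin guarantee. The answer is the largest number of leaves of a subtree when there are two labels, and the largest number of vertices of a subtree when there are more.

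Two quantitative questions remain. One is the factor $\lambda(\beta)$ between our bounds, which reflects the tradeoff between rate and locality in the code we use. The other is whether the factor $\log k$ in Theorem 3.10 is needed together with $\beta$ when $k$ grows.

## A Proofs from Section 3

*Proof of Lemma 3.7.* For $i\le j$,
$$F([i,j])=F([1,j])+F([i,m])-F([1,m]).$$
By subadditivity and symmetry, it is enough to bound the width of the prefix vectors $P_j=F([1,j])$.

Fix $\eta>0$ and let $j_0=1$. As long as possible, let $j_l$ be the first index after $j_{l-1}$ with $\|P_{j_l}-P_{j_{l-1}}\|>\eta$. If the process ends at $j_L$, then $L+1$ balls of radius $\eta$ cover all prefix vectors. With $I_l=[j_{l-1},j_l]$, we have
$$P_{j_l}-P_{j_{l-1}}=F(I_l)-F(\{j_{l-1}\}).$$
Within one residue class of $l$ modulo 3, the intervals $I_l$ are disjoint and non-adjacent, and so are the singletons $\{j_{l-1}\}$. The function $F$ is additive over such families. Applying Lemma 3.6 to each of these six families gives
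$$L\eta^2\le2\sum_l\|F(I_l)\|^2+2\sum_l\|F(\{j_{l-1}\})\|^2\le48r^2.$$
By (G3), the width of the prefix vectors is at most $Cr+C\int_0^r\sqrt{\ln(1+48r^2/\eta^2)}\,d\eta=O(r)$. ∎

*Proof of Lemma 3.8.* If no vertex has degree at least 3, then $G$ is a path or a cycle, and any single vertex serves as $B$. Otherwise let $B$ be the set of vertices of degree at least 3.

A tree on at least two vertices has $2+\sum_v(\deg v-2)_+$ leaves. Every forest $\Phi$ in $G$ extends to a spanning tree, so
$$\sum_v(\deg_\Phi v-2)_+\le\beta.\tag{5}$$

Choose vertex-disjoint stars, each with at least three leaves, that cover as many vertices as possible. By (5), there are at most $\beta$ stars and at most $3\beta$ leaves in total.

An uncovered vertex of $B$ has a covered neighbor, since otherwise it would be the center of a new star. That neighbor is a leaf, since otherwise its star could be enlarged.

Each leaf has at most three uncovered neighbors. If it had four, we could make it the center of a new star on those neighbors, discarding its old star if only two leaves remained there. This would gain at least four vertices and lose at most three. Hence $|B|\le\beta+3\beta+9\beta=13\beta$.

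Every component of $G-B$ is a path, since a cycle would be an entire component of $G$. Suppose there are $\nu$ such paths. Choose one edge from each path to $B$. These edges form a forest, so (5) gives $\nu-2|B|\le\beta$. Thus $\nu\le27\beta$. ∎

*Proof of Corollary 3.11.* For the dimension-based class we count cells, following Balcan, Sandholm, and Vitercik. Let $d=pk$ and $t=n(k-1)$. By Example 3.2, the errors of $w$ on $M\ge d$ examples are determined by $Mt$ homogeneous linear inequalities in $w$. By Sauer's lemma, these have at most $(eMt/d)^d$ truth patterns. If the error sets $\{z:\operatorname{margin}_z(w)\le0\}$ shatter the examples, then $2^M\le(eMt/d)^d$, so $M=O(d\log(2t))$.

For a family of VC dimension $M$, a sample of size $O((M\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ meets every member of mass greater than $\epsilon$, with probability at least $1-\delta$ (Blumer et al., 1989). This proves the first claim.

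For the margin class, let $H_z$ contain the vectors of all competitors. Split $g$ into blocks $g_1,\dots,g_k$. Then
$$\max_{y'}|\langle g,\Psi(x,y')\rangle|\le\frac1k\sum_{j=1}^k\max_{i\le n}|\langle g_j,x_i\rangle|.$$
By (G2), $W(H_z)\le2(1+\sqrt{2\ln n})$. The second claim follows from Theorem 3.5. ∎

## B Proofs from Section 4

We first express parity by a convex piecewise-linear function.

**Lemma B.1.** *Let $q\ge3$ be odd, let $\xi\in\{0,1\}^q$, and let $s=\sum_i\xi_i$. Then*
$$\sum_{\substack{1\le j\le q\\ j\text{ odd}}}(4s-4j)_+\;+\;\sum_{i\ne i'}(\xi_i-\xi_{i'})_+\;+\;(q^2-qs)_+\;=\;q^2-(s\bmod2),\tag{6}$$
*where the second sum is over ordered pairs. The left side has at most $q^2$ terms, each the positive part of an affine function of $\xi$. The absolute coefficients of each $\xi_i$ sum to $5q$, and the absolute constant terms sum to at most $3q^2$.*

*Proof.* For even $s$, the first sum is $4(1+3+\dots+(s-1))=s^2$. For odd $s$, it is $4(2+4+\dots+(s-1))=s^2-1$. The second sum is $s(q-s)$, and the last term is $q^2-qs$. Adding these gives (6).

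There are $(q+1)/2+q(q-1)+1\le q^2$ terms. The absolute coefficients of $\xi_i$ sum to $2(q+1)+2(q-1)+q=5q$. The absolute constant terms sum to $(q+1)^2+q^2\le3q^2$. ∎

*Proof of Lemma 4.2.* If $b$ is below an absolute constant, take $K=1$, $f_1(w)=(w)_+$, $\theta=1$, $w_{\{1\}}=0$, and $w_\emptyset=2$, with $\mu$ a large constant. So assume that $b$ is large.

**Parameters.** Let $m=\lceil\sqrt{\log b/\log\log b}\,\rceil$, and let $Q$ be the largest power of two with $Q^{m+1}\le b$. Then $4\le Q\le2^{\sqrt{\log b\log\log b}}$. Let $\mathbb F$ be the field with $Q$ elements, and put
$$q=Q-1,\qquad D=Q^m,\qquad t=(D-1)/q,\qquad h=\lceil q/m\rceil.$$
Fix $A\subseteq\mathbb F$ with $|A|=h$, and identify $[K]$ with $A^m$. Since $h\ge Q/(2m)$ and $(2Q)^{m+1}>b$,
$$K=h^m\ge\frac{b}{2Q(4m)^m}.\tag{7}$$

**The code.** For $T\subseteq A^m$, interpolation gives a polynomial $\pi_T$, of degree at most $h-1$ in each of $m$ variables, that equals 1 on $T$ and 0 on $A^m\setminus T$. Its total degree is at most $m(h-1)\le Q-2$. Since $\sum_{\zeta\in\mathbb F}\zeta^j=0$ for $0\le j\le Q-2$, the values of $\pi_T$ on any line in $\mathbb F^m$ sum to zero.

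Fix an $\mathbb F_2$-linear map $\tau:\mathbb F\to\mathbb F_2$ with $\tau(1)=1$, and define $c_T\in\{0,1\}^{D}$ by $c_T(v)=\tau(\pi_T(v))$ for $v\in\mathbb F^m$. For every $u\in A^m$ and every line $\ell$ through $u$,
$$\sum_{v\in\ell\setminus\{u\}}c_T(v)\equiv c_T(u)=\mathbf 1[u\in T]\pmod2.\tag{8}$$
There are $t$ lines through $u$. The sets $\ell\setminus\{u\}$ have size $q$ and are pairwise disjoint.

**The functions.** Fix $u$. Apply (6) to the coordinates in each set $\ell\setminus\{u\}$, and sum over the lines through $u$. This produces at most $tq^2\le Q^{m+1}\le b$ affine functions $c\mapsto\langle\alpha_{u,i},c\rangle+\kappa_{u,i}$, which do not depend on $T$. Pad them with zero functions so that there are exactly $b$. By (6) and (8),
$$\sum_{i=1}^b\big(\langle\alpha_{u,i},c_T\rangle+\kappa_{u,i}\big)_+=t\big(q^2-\mathbf 1[u\in T]\big).\tag{9}$$
By disjointness, every entry of $\sum_i|\alpha_{u,i}|$ is at most $5q$. Also $\sum_i|\kappa_{u,i}|\le3q^2t$. Define vectors in $\mathbb R^{D+1}$ by
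$$a_{u,i}=\Big(\frac{\alpha_{u,i}}{10q\sqrt D},\ \frac{\kappa_{u,i}}{6q^2t}\Big),\qquad w_T=\frac2t\Big(10q\sqrt D\,c_T,\ 6q^2t\Big).$$
Then $\|\sum_i|a_{u,i}|\|^2\le1/4+1/4\le1$. By (9), $f_u(w_T)=2q^2-2\cdot\mathbf 1[u\in T]$, which gives the required values with $\theta=2q^2-1$. Since $\|c_T\|\le\sqrt D$ and $D/t\le2q$,
$$\|w_T\|\le20qD/t+12q^2\le52q^2.$$
By (7), all the requirements hold with $\mu=\max\{52q^2,\ 2Q(4m)^m\}=2^{O(\sqrt{\log b\log\log b})}$. ∎
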